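\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\PS}{\mathcal{PS}}
\newcommand{\PSb}{\overline{\mathcal{PS}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Sharp exploration thresholds for the Bernstein--von Mises theorem\\ in generalized Bayesian reinforcement learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generalized Bayesian agent learns its environment through a posterior built from a prequential scoring rule. Existing Bernstein--von Mises (BvM) theorems for this posterior require information to accumulate at the same rate in all parameter directions, which a learning agent need not provide. We prove a finite-sample BvM theorem that holds uniformly in time, for every adaptive policy and every action space, without mixing, stationarity or a limiting Hessian. Let $\lambda_T$ be the quadratic growth constant of the conditionally expected score after $T$ steps. For four times differentiable scores with suitable moments, the posterior is almost surely asymptotically Gaussian if $\lambda_T\gg(T\log T)^{1/2}$ in a well-specified model, and if $\lambda_T\gg(T^2\log\log T)^{1/3}$ in a misspecified one. For Lipschitz priors, the total variation error is $O(\sqrt T/\lambda_T)$. Both thresholds and the rate are optimal. In particular, at any constant multiple of either threshold, there is a two-state environment in which a policy makes the energy score posterior bimodal infinitely often.
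\end{abstract}

\section{Introduction}

In model-based Bayesian reinforcement learning (RL), an agent maintains a posterior over the dynamics of its environment and chooses actions using samples from it. If the dynamics are described by a generative network, the likelihood is unavailable. \citet{SR24} replace it by a predictive-sequential (prequential) scoring rule, and justify the resulting posterior with a Bernstein--von Mises (BvM) theorem derived from \citet{Miller}. Their theorem assumes a finite action space, mixing and asymptotic stationarity, and they leave continuous actions open. \citet{SR25} later removed mixing and stationarity in a general forecasting setting. Both results need the Hessian of the score, divided by a scalar, to have a positive definite limit, and neither gives a rate.

This Hessian condition is restrictive in RL. As an agent settles on a good policy, it keeps learning quickly about some directions of the parameter and more and more slowly about others. Classical results on posterior normality for stochastic processes \citep{Sweeting,WengTsai} allow matrix normalizations, but assume an asymptotic continuity of the observed information that must be checked for the policy at hand. The closest work that treats arbitrary policies is \citet{DNJ}. They prove BvM theorems for exponential family bandits, and for linear Gaussian models under the eigenvalue condition of \citet{LaiWei}. They pose general parametric models as an open direction.

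The question we answer is \textit{how much an arbitrary adaptive agent must explore for its posterior to be Gaussian in a general smooth model}. Some restriction is to be expected. Curvature of the parametrization distorts Gaussian approximations \citep{BatesWatts}, and the theory of nearly weak identification for non-adaptive data asks that all directions be estimated faster than $T^{-1/4}$ \citep{AntoineRenault}. This suggests a threshold of $\sqrt T$ units of information. We show that the true threshold under adaptivity is larger, and we find its order. Our contributions are:
\begin{itemize}
\item A time-uniform, finite-sample BvM theorem for prequential posteriors, for arbitrary policies and action spaces (Theorem~\ref{th:bvm}).
\item The sufficient information levels $(T\log T)^{1/2}$ for well-specified models and $(T^2\log\log T)^{1/3}$ for misspecified models, with a total variation rate (Corollary~\ref{cor:as}).
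\item Matching lower bounds for both levels and for the rate (Theorem~\ref{th:sharp}).
\end{itemize}
The log score is allowed, so ordinary posteriors are included.

Section~\ref{sec:setting} describes the setting. Section~\ref{sec:post} develops the BvM theorem, and Section~\ref{sec:sharp} shows that it is sharp. Section~\ref{sec:ets} applies it to expected Thompson sampling, and Section~\ref{sec:concl} concludes. All proofs are in the appendices.

\section{Model-based RL with arbitrary policies}\label{sec:setting}

At time $t$ the agent holds a state-action pair $X_t$ and then observes an outcome $Y_t$, consisting of the next state and possibly a reward. States and actions lie in arbitrary measurable spaces. Let $(\mathcal F_t)$ be a filtration such that $X_t$ is $\mathcal F_t$-measurable and $Y_t$ is $\mathcal F_{t+1}$-measurable, and write $\E_t=\E(\cdot\mid\mathcal F_t)$. Our only requirement on the interaction is
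\[
Y_t\mid\mathcal F_t\sim P_0(\cdot\mid X_t)
\]
for a fixed kernel $P_0$. Thus a \emph{policy} may use the entire history, posterior samples, other randomness and episode resets.

\paragraph{Prequential posterior} Let $\{P_\theta:\theta\in\Theta\subset\R^p\}$ be a model for $P_0$ and let $S$ be a scoring rule, with any learning rate absorbed into it. The main example is the energy score
\[
S_E(P,y)=2\E\|U-y\|-\E\|U-U'\|,\qquad U,U'\sim P\text{ independent}.
\]
Put $\ell(\theta;x,y)=S(P_\theta(\cdot\mid x),y)$. Given a prior density $\pi_0$, the prequential score and its posterior are
\[
\PS_T(\theta)=\sum_{t=1}^T\ell(\theta;X_t,Y_t),\qquad \pi_T(\theta)=\frac{\pi_0(\theta)e^{-\PS_T(\theta)}}{z_T},
\]
where $z_T$ is the normalizing constant.

\paragraph{Excitation} As in \citet{Skouras} and \citet{SR25}, we compare the score with its conditional expectation. Let $\bar\ell(\theta;x)=\int\ell(\theta;x,y)P_0(dy\mid x)$ and
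\[
\PSb_T(\theta)=\sum_{t=1}^T\bar\ell(\theta;X_t),\qquad M_T=\PS_T-\PSb_T .
\]
Let $\theta_T^*$ minimize $\PSb_T$. Under misspecification this target depends on the policy and need not converge. We measure exploration by the \emph{excitation}
\[
\lambda_T=\inf_{\theta\in\Theta\setminus\{\theta_T^*\}}\frac{2\{\PSb_T(\theta)-\PSb_T(\theta_T^*)\}}{\|\theta-\theta_T^*\|^2}.
\]
Write $V_T=\nabla^2\PSb_T(\theta_T^*)$. When $\theta_T^*$ is interior, $\lambda_T\le\lambda_{\min}(V_T)$, with equality for quadratic scores. In a nonlinear model, $\lambda_T$ also accounts for distant parameters that the visited state-action pairs fail to distinguish.

\section{Gaussian approximation of the prequential posterior}\label{sec:post}

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced norm of a multilinear form, $\|h\|_V^2=h^\top Vh$, $B_r(\theta)$ is a closed ball, and $\TV(P,Q)=\sup_A|P(A)-Q(A)|$.

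\subsection{Fluctuations of the score}

We start with two regularity conditions, neither of which involves the policy.

\begin{enumerate}[label=\textbf{A\arabic*}]
\item\label{A1} $\Theta$ is compact and convex with nonempty interior, and $\pi_0$ is continuous and positive on $\Theta$.
\item\label{A2} For some $q\in\{3,4\}$, $\ell$ is jointly measurable and $q$ times continuously differentiable in $\theta$ on an open set containing $\Theta$. For each $x$, the functions $\sup_\Theta|\ell|$ and $\sup_\Theta\|\nabla^k\ell\|^2$, $1\le k\le q$, are $P_0(\cdot\mid x)$-integrable.
\end{enumerate}

Let $\omega$ be the modulus of continuity of $\log\pi_0$. By \ref{A2}, $\bar\ell$ can be differentiated under the integral, with derivatives extending continuously to the boundary. Abbreviate $\ell_t=\ell(\cdot;X_t,Y_t)$ and $\bar\ell_t=\bar\ell(\cdot;X_t)$, and define
\begin{align*}
\kappa_t&=\sup_\Theta\max\Big\{\|\nabla^2\ell_t-\nabla^2\bar\ell_t\|,\ \max_{3\le k\le q}\|\nabla^k\ell_t\|\Big\},
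&K_T&=1+\sum_{t\le T}\big\{\kappa_t+\kappa_t^2+\E_t(\kappa_t+\kappa_t^2)\big\},\\
\beta_t&=\sup_\Theta\|\nabla\ell_t-\nabla\bar\ell_t\|,
&N_T&=K_T+\sum_{t\le T}\big(\beta_t^2+\E_t\beta_t^2\big).
\end{align*}
The quantity $K_T$ records the nonlinearity met along the trajectory. It equals $1$ for linear least squares, and both $K_T$ and $N_T$ are $O(T)$ when the derivatives are bounded. For $v\ge1$ and $\delta\in(0,1)$, let
\[
L_\delta(v)=\log(e+\log v)+\log(1/\delta).
\]

\begin{lemma}[Uniform fluctuations]\label{lem:unif}
Under \ref{A1}--\ref{A2}, there is $C=C(\Theta)$ such that, with probability at least $1-\delta$, for all $T$,
\[
\max_{2\le k\le q-1}\sup_\Theta\|\nabla^kM_T\|\le C\sqrt{K_TL_\delta(K_T)},\qquad
\sup_\Theta\|\nabla M_T\|\le C\sqrt{N_TL_\delta(N_T)}.
\]
\end{lemma}

The proof, in Appendix~\ref{app:unif}, combines chaining with an exponential inequality of the type in \citet{Delyon}. In a well-specified model the gradient obeys a better bound, because a step that gives little information about a direction also adds little noise in that direction. We express this as follows.

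\begin{enumerate}[label=\textbf{A\arabic*},start=3]
\item\label{A3} (Well-specified case) An interior point $\theta^*$ minimizes $\bar\ell(\cdot;x)$ for every $x$. Moreover, for some $\sigma>0$, all $x$ and all $\|u\|\le1/\sigma$,
\[
\int e^{u^\top\nabla\ell(\theta^*;x,y)}P_0(dy\mid x)\le\exp\Big\{\frac{\sigma^2}{2}u^\top\nabla^2\bar\ell(\theta^*;x)u\Big\}.
\]
\end{enumerate}

Under \ref{A3} we take $\theta_T^*=\theta^*$. The first requirement holds whenever $S$ is proper and $P_0=P_{\theta^*}$. The second holds for log scores with bounded gradient that satisfy the information identity, since $e^x\le1+x+x^2$ on $[-1,1]$. Lemma~\ref{lem:energy} verifies it for the energy score.

\begin{lemma}[Self-normalized gradient]\label{lem:self}
Assume \ref{A1}--\ref{A3} and let $I_T=1+p\log(2\sqrt{1+\|V_T\|})+\log(1/\delta)$. With probability at least $1-\delta$, for all $T$ with $\lambda_T\ge8I_T$,
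\[
\|V_T^{-1/2}\nabla M_T(\theta^*)\|^2\le2\sigma^2I_T .
\]
\end{lemma}

Appendix~\ref{app:self} proves this by the method of mixtures \citep{dlP,AY}, using a compactly supported mixing law as in \citet{Faury}.

\subsection{A deterministic Laplace approximation}

The main difficulty is that $V_T$ can be badly conditioned. Taylor's formula bounds the standardized third derivative by $K_T/\lambda_T^{3/2}$, which is useless for $\lambda_T\le T^{2/3}$ when $K_T$ is of order $T$. We improve on this by using the fact that $\theta_T^*$ is a global minimizer.

Let $\Theta$ be as in \ref{A1}, and let $D$, $M$ and $F=D+M$ be $C^q$ functions on $\Theta$. Suppose $B_r(\theta^\circ)\subset\Theta$ with $0<r\le1$, and that, for some $\lambda,K>0$, throughout $\Theta$,
\begin{equation}\label{eq:det}
D(\theta)-D(\theta^\circ)\ge\tfrac\lambda2\|\theta-\theta^\circ\|^2,\qquad \|\nabla^kD\|,\ \|\nabla^kF\|\le K\quad(3\le k\le q).
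\end{equation}
Put $V=\nabla^2D(\theta^\circ)\succeq\lambda I$ and $R=r\min\{\lambda^{1/2},(\lambda^{q/2}/K)^{1/(q-2)}\}$.

\begin{lemma}\label{lem:geom}
Under \eqref{eq:det}, $|\nabla^3D(\theta^\circ)[h,h,h]|\le6\|h\|_V^3/R$ for all $h\in\R^p$, and
\[
D(\theta)-D(\theta^\circ)\ge\tfrac18\min\big\{\|\theta-\theta^\circ\|_V^2,\ R\|\theta-\theta^\circ\|_V\big\}\quad\text{for all }\theta\in\Theta .
\]
\end{lemma}

The first bound adapts the classical principle that odd derivatives of a nonnegative function are controlled by even ones \citep{Glaeser,FeffermanPhong}. The second converts Euclidean growth into growth in the information norm. It keeps the condition number of $V$ out of the next result.

\begin{proposition}\label{prop:laplace}
Assume \ref{A1} and \eqref{eq:det}, and put $\Gamma=\|V^{-1/2}\nabla M(\theta^\circ)\|$. Suppose that
\begin{equation}\label{eq:small}
\max_{2\le k\le q-1}\sup_\Theta\|\nabla^kM\|\le\lambda/4,\qquad R\ge1024(1+\Gamma).
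\end{equation}
Then $F$ has a unique minimizer $\hat\theta$, and $\hat H=\nabla^2F(\hat\theta)$ satisfies $\frac12V\preceq\hat H\preceq\frac32V$. Let $z_F=\int_\Theta\pi_0e^{-F}$, $\pi_F=\pi_0e^{-F}/z_F$ and $\epsilon=R^{-1}+\omega(\lambda^{-1/2})$. For a constant $C=C(\Theta,\pi_0)$,
\begin{gather*}
\TV\big(\pi_F,\mathcal N(\hat\theta,\hat H^{-1})\big)\le C\epsilon,\qquad
\bigg|\frac{z_F\,e^{F(\hat\theta)}(\det\hat H)^{1/2}}{(2\pi)^{p/2}\pi_0(\hat\theta)}-1\bigg|\le C\epsilon,\\
\|\hat\theta-\theta^\circ\|_V+\int\|\theta-\theta^\circ\|_V\,\pi_F(\theta)\,d\theta\le C(1+\Gamma).
\end{gather*}
\end{proposition}

Both results are proved in Appendix~\ref{app:det}. The last step of the proof is the usual split into a local and a tail integral; see \citet{Spokoiny} and \citet{Kasprzak} for other finite-sample versions.

\subsection{Bernstein--von Mises theorem}

Define
\[
\rho_T=\min\big\{\lambda_T^{1/2},(\lambda_T^{q/2}/K_T)^{1/(q-2)}\big\},\qquad \epsilon_T=\rho_T^{-1}+\omega(\lambda_T^{-1/2}).
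\]
For $q=4$, this gives $\rho_T=\min\{\sqrt{\lambda_T},\lambda_T/\sqrt{K_T}\}$.

\begin{theorem}[BvM theorem under arbitrary policies]\label{th:bvm}
Assume \ref{A1}--\ref{A2}, fix $r\in(0,1]$, and use either of the following definitions:
\begin{enumerate}[label=(\alph*)]
\item $J_T=\log(e+\|V_T\|)+L_\delta(K_T)$, if \ref{A3} holds;
\item $J_T=1+N_TL_\delta(N_T)/\lambda_T$, in general.
\end{enumerate}
There is a constant $C$, depending only on $\Theta,\pi_0,r$ and, in case (a), on $\sigma$, with the following property. For every policy and every $\delta\in(0,1)$, with probability at least $1-\delta$, at all times $T$ such that
\[
\lambda_T>0,\qquad B_r(\theta_T^*)\subset\Theta,\qquad \rho_T^2\ge CJ_T,
\]
the score $\PS_T$ has a unique minimizer $\hat\theta_T$, the matrix $\hat H_T=\nabla^2\PS_T(\hat\theta_T)$ satisfies $\frac12V_T\preceq\hat H_T\preceq\frac32V_T$, and
\begin{gather}
\|\hat\theta_T-\theta_T^*\|_{V_T}+\int\|\theta-\theta_T^*\|_{V_T}\,\pi_T(\theta)\,d\theta\le C\sqrt{J_T},\label{eq:conc}\\
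\bigg|\frac{z_T\,e^{\PS_T(\hat\theta_T)}(\det\hat H_T)^{1/2}}{(2\pi)^{p/2}\pi_0(\hat\theta_T)}-1\bigg|\le C\epsilon_T,\label{eq:lap}\\
\TV\big(\pi_T,\mathcal N(\hat\theta_T,\hat H_T^{-1})\big)\le C\epsilon_T.\label{eq:tv}
\end{gather}
\end{theorem}

The three conclusions are posterior concentration, the Laplace approximation of $z_T$, and posterior normality. Since they hold simultaneously in $T$, they also hold at data-dependent times. To express the condition as a rate in $T$, we add a growth assumption.

\begin{enumerate}[label=\textbf{A\arabic*},start=4]
\item\label{A4} Almost surely, $N_T+\|V_T\|=O(T)$ and $\liminf_T\operatorname{dist}(\theta_T^*,\partial\Theta)>0$.
\end{enumerate}

\begin{corollary}[Exploration thresholds]\label{cor:as}
Assume \ref{A1}, \ref{A2} and \ref{A4}, and take $\tau_T$ from the table.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{cccc}
\hline
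& $\tau_T$ under \ref{A3} & $\tau_T$ in general & rate\\
\hline
$q=4$ & $(T\log T)^{1/2}$ & $(T^2\log\log T)^{1/3}$ & $T^{1/2}/\lambda_T$\\
$q=3$ & $(T^2\log T)^{1/3}$ & $(T^3\log\log T)^{1/4}$ & $T/\lambda_T^{3/2}$\\
\hline
\end{tabular}
\end{center}
Almost surely, along every sequence of times $T\to\infty$ with $\lambda_T/\tau_T\to\infty$, we have $\int\|\theta-\theta_T^*\|\pi_T(\theta)d\theta\to0$, and the left sides of \eqref{eq:lap} and \eqref{eq:tv} tend to zero. If $\pi_0$ is Lipschitz, these two errors are at most of the order in the last column.
\end{corollary}

Theorem~\ref{th:bvm} and Corollary~\ref{cor:as} are proved in Appendix~\ref{app:main}.

\paragraph{The stationary regime} \citet{SR24} consider the case in which $\PS_T/T$ converges uniformly to a function with a well-separated interior minimizer $\theta^*$, and $\nabla^2\PS_T(\theta^*)/T\to H^*\succ0$. (We read their Hessian assumption as referring to the normalized score.) Under \ref{A1}, \ref{A2} and \ref{A4}, Lemma~\ref{lem:unif} transfers both limits to $\PSb_T/T$, up to an additive constant. The third derivatives of $\PSb_T/T$ are bounded, so it is eventually uniformly strongly convex on a fixed ball around $\theta^*$. Together with separation outside that ball, this gives $\liminf\lambda_T/T>0$. Corollary~\ref{cor:as} then applies already with $q=3$, and for Lipschitz priors the error in \eqref{eq:tv} is $O(T^{-1/2})$. Since $\hat\theta_T\to\theta^*$ and hence $\hat H_T/T\to H^*$, their three conclusions follow. Our regularity conditions are global on $\Theta$ and concern single-step scores, so they are not formally implied by theirs.

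\paragraph{Linear Gaussian models} For $Y_t\sim\mathcal N(X_t^\top\theta^*,1)$ with interior $\theta^*$ and the log score, \ref{A3} holds with $\sigma=1$, and $K_T=1$. The condition in Theorem~\ref{th:bvm} becomes $\lambda_{\min}(V_T)\ge C'\log\{(e+\lambda_{\max}(V_T))/\delta\}$. For priors satisfying \ref{A1}, this is a finite-sample form of the condition in Theorem~1 of \citet{DNJ}. The polynomial thresholds therefore arise only through nonlinearity.

\paragraph{Generative networks} The next lemma, proved in Appendix~\ref{app:energy}, verifies the assumptions for likelihood-free models. It covers swish networks whose inputs are Gaussian noise and bounded features of the state-action pair, provided some Gaussian noise is added to the output.

\begin{lemma}\label{lem:energy}
For $x=(s,a)$ with $s\in\R^d$, let $P_\theta(\cdot\mid x)$ be the law of $s+f_\theta(x,Z)+\varsigma W$, where $\varsigma>0$ and $W\sim\mathcal N(0,I)$ is independent of $Z$. Suppose that \ref{A1} holds, that each $P_0(\cdot\mid x)$ has a finite mean, and that $f$ is $C^4$ in $\theta$ on an open set $\Theta'\supset\Theta$, with
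\[
\sup_x\E\max_{0\le k\le4}\sup_{\Theta'}\|\nabla^kf_\theta(x,Z)\|^4<\infty .
\]
Then the energy score satisfies \ref{A2} with $q=4$, and $N_T+\|V_T\|=O(T)$ for every policy. If $P_0=P_{\theta^*}$ with $\theta^*$ interior, then \ref{A3} and \ref{A4} hold.
\end{lemma}

\section{Sharpness of the thresholds}\label{sec:sharp}

For a distribution $\nu$ on $\R^p$, let $\Delta(\nu)$ be the infimum of $\TV(\nu,G)$ over all nondegenerate Gaussian laws $G$. A lower bound on $\Delta(\pi_T)$ rules out a BvM theorem with any centering and any covariance.

\begin{theorem}\label{th:sharp}
Fix $c\ge1$. Each statement below holds for some Markov decision process with two states, a model polynomial in $\theta$, the energy score and a uniform prior, satisfying \ref{A1}, \ref{A2} with $q=4$, and \ref{A4}.
\begin{enumerate}[label=(\alph*)]
\item The model is well-specified and satisfies \ref{A3}. There are a policy and deterministic times $T_j\to\infty$ such that, almost surely,
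\[
\lambda_T\ge c(T\log T)^{1/2}\text{ for all large }T,\qquad\liminf_j\Delta(\pi_{T_j})\ge\tfrac12 .
\]
\item The model is misspecified. There is a policy such that, almost surely,
\[
\lambda_T\ge c(T^2\log\log T)^{1/3}\text{ for all large }T,\qquad\limsup_T\Delta(\pi_T)\ge\tfrac12 .
\]
\item The model is that of (a). Let $k_0=0$, $k_T-k_{T-1}\in\{0,1\}$, and $\sqrt T\le k_T\le T/2$ for large $T$. There is a non-adaptive policy such that, almost surely, for all large $T$,
\[
k_T/2\le\lambda_T\le k_T,\qquad\Delta(\pi_T)\ge c_0\sqrt T/\lambda_T,
\]
where $c_0>0$ is an absolute constant.
\end{enumerate}
Statements (a) and (c) also hold for the ordinary posterior in a Gaussian regression model.
\end{theorem}

Hence no entry in the first row of the table can be improved, including the logarithmic factors, even for polynomial scores. The proof is in Appendix~\ref{app:sharp}.

In (a), the policy first moves the estimate of order $\sqrt{\log T}$ posterior standard deviations away from the truth. This step adapts the feedback design in Example~1 of \citet{LaiWei}. The policy then plays an action whose response is symmetric about the displaced estimate. The new data exclude the estimate itself, but cannot tell the truth from its mirror image, and the posterior splits in two. In (b), a misspecified action cancels the curvature supplied by a well-specified one while leaving its noise in place.

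Adaptivity is essential in (a). If $V_T$ is deterministic, then \ref{A3} implies $\E\|V_T^{-1/2}\nabla M_T(\theta^*)\|^2\le\sigma^2p$. With $q=4$ and \ref{A4}, Lemma~\ref{lem:unif} and Proposition~\ref{prop:laplace} then give $\Delta(\pi_T)\to0$ in probability as soon as $\lambda_T/(T\log\log T)^{1/2}\to\infty$.

\section{ETS with vanishing exploration}\label{sec:ets}

Expected Thompson sampling (ETS), proposed by \citet{SR24}, optimizes a value function averaged over several posterior draws. A small number of exploration episodes is enough to bring ETS, or any other algorithm, within the scope of Theorem~\ref{th:bvm}.

Suppose episodes have a fixed length. In a predetermined set of \emph{exploration episodes}, the agent restarts and follows a fixed policy with fresh randomness. Its behaviour in all other episodes is unrestricted. Let $m_T$ count the exploration episodes completed by time $T$.

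\begin{enumerate}[label=\textbf{A\arabic*},start=5]
\item\label{A5} With sums taken over one exploration episode, $\E\sum_t\sup_\Theta\|\nabla^2\bar\ell_t\|<\infty$, and for some $c_1>0$,
\[
\E\sum_t\{\bar\ell_t(\theta)-\bar\ell_t(\theta^*)\}\ge c_1\|\theta-\theta^*\|^2\quad\text{on }\Theta .
\]
\end{enumerate}

\begin{corollary}\label{cor:ets}
Assume \ref{A1}--\ref{A5} with $q=4$, $P_0=P_{\theta^*}$ and a Lipschitz prior, and let $m_T/(T\log T)^{1/2}\to\infty$. Then, almost surely,
\[
\TV\big(\pi_T,\mathcal N(\hat\theta_T,\hat H_T^{-1})\big)=O(\sqrt T/m_T).
\]
Suppose also that the value $v(\mu,\theta)$ of a policy $\mu$ under $P_\theta$ is bounded and Lipschitz in $\theta$, uniformly in $\mu$. Let $\hat\mu_T$ maximize $n^{-1}\sum_{i=1}^nv(\mu,\theta_i)$ to within $\eta$, where $\theta_1,\dots,\theta_n\sim\pi_T$. Then, almost surely, the regret $\sup_\mu v(\mu,\theta^*)-v(\hat\mu_T,\theta^*)$, averaged over these draws, is at most $\eta+O(\sqrt{\log T/m_T})$, uniformly in $n$.
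\end{corollary}

The proof is in Appendix~\ref{app:ets}. For example, $\sqrt T\log T$ exploration episodes suffice, whether the action space is finite or continuous.

\section{Conclusion}\label{sec:concl}

We have found the order of exploration that guarantees a Gaussian prequential posterior in smooth models under all adaptive policies. It is $(T\log T)^{1/2}$ for well-specified models and $(T^2\log\log T)^{1/3}$ for misspecified ones. Above these levels, the worst-case error is of order $\sqrt T/\lambda_T$.

The thresholds are worst-case statements, and special models such as linear Gaussian ones need less. We have not shown that the thresholds for $q=3$ are sharp. The results concern the exact score in a fixed dimension, and positive excitation requires identifiability, so the symmetries of a network must be removed by the choice of $\Theta$. Finally, posterior normality does not imply frequentist coverage under adaptive sampling, as \citet{DNJ} emphasize. Describing the posterior below the thresholds is a natural next problem.

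\appendix

\section{Proofs related to the Gaussian approximation}

\subsection{Proof of Lemma~\ref{lem:unif}}\label{app:unif}

For all real $x$, we have $e^{x-x^2/2}\le1+x+x^2/2$. Indeed, $\log(1+x+x^2/2)-x+x^2/2$ vanishes at $0$, and its derivative $x(1+x/2+x^2/2)/(1+x+x^2/2)$ has the sign of $x$. Consequently, if $\xi_t$ is $\mathcal F_{t+1}$-measurable with $\E_t\xi_t^2<\infty$ and $\E_t\xi_t=0$, then for every real $\gamma$,
\[
\exp\Big\{\gamma\sum_{t\le T}\xi_t-\frac{\gamma^2}2\sum_{t\le T}(\xi_t^2+\E_t\xi_t^2)\Big\}
\]
is a nonnegative supermartingale starting at $1$. Suppose $|\xi_t|\le hb_t$ for a constant $h>0$, and let $B_T\ge\max\{1,\sum_{t\le T}(b_t^2+\E_tb_t^2)\}$. For $v,z>0$, Ville's inequality with $\gamma=\pm h^{-1}\sqrt{2z/v}$ gives
\begin{equation}\label{eq:ville}
\mathbb P\Big(\exists T:\ B_T\le v,\ \Big|\sum_{t\le T}\xi_t\Big|\ge h\sqrt{2vz}\Big)\le2e^{-z}.
\end{equation}

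Now let $Z_t(\theta)$ be real, conditionally centered fields that are bounded by $b_t$ and $b_t$-Lipschitz on $\Theta$. Put $d_0=\operatorname{diam}\Theta$. For $j\ge0$ choose a $2^{-j}d_0$-net of $\Theta$ with at most $(3\cdot2^j)^p$ points, the net for $j=0$ being one point $\theta_0$. Link each point of net $j\ge1$ to a nearest point of net $j-1$.

Apply \eqref{eq:ville} to $Z_t(\theta_0)$ with $h=1$, and to the increment along each link of level $j$ with $h=2^{1-j}d_0$. Do this for every integer $i\ge0$, with
\[
v=2^i,\qquad z=z_{ij}=\log(1/\delta)+2\log(i+1)+C_1(j+1).
\]
For $C_1=C_1(p)$ large, the failure probabilities sum to at most $\delta$. Outside the failure event, take the least $i$ with $B_T\le2^i$. Summing along links and using continuity in $\theta$,
\[
\sup_\Theta\Big|\sum_{t\le T}Z_t\Big|\le C\sum_{j\ge0}2^{-j}\sqrt{2^iz_{ij}}\le C'\sqrt{B_TL_\delta(B_T)} .
\]
Apply this to each entry of $\nabla^k(\ell_t-\bar\ell_t)$. For $2\le k\le q-1$, we may take $b_t=\kappa_t+\E_t\kappa_t$ and $B_T=6K_T$. For $k=1$, we may take $b_t=\beta_t+\kappa_t$ and $B_T=2N_T$. A union bound over the entries only changes the constant. \qed

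\subsection{Proof of Lemma~\ref{lem:self}}\label{app:self}

Since $\nabla\bar\ell_t(\theta^*)=0$, we have $g_T:=\nabla M_T(\theta^*)=\sum_{t\le T}\nabla\ell_t(\theta^*)$. Put $Q_T(u)=u^\top g_T-\sigma^2\|u\|_{V_T}^2/2$. By \ref{A3}, the average of $e^{Q_T(u)}$ over $B_{1/\sigma}(0)$ is a nonnegative supermartingale starting at $1$. With probability at least $1-\delta$, it never exceeds $1/\delta$.

On this event, take $\|u\|\le1/(2\sigma)$ and $\eta=1/(2\sigma\sqrt{1+\|V_T\|})$. Restricting the average to $B_\eta(u)$ and applying Jensen's inequality gives
\[
1/\delta\ge(\sigma\eta)^p\exp\{Q_T(u)-\sigma^2\eta^2\|V_T\|/2\}.
\]
Hence $Q_T(u)\le I_T$. Suppose $\lambda_T\ge8I_T$ and $\Gamma:=\|V_T^{-1/2}g_T\|>0$. The vector $u=\sqrt{2I_T}\,V_T^{-1}g_T/(\sigma\Gamma)$ has norm at most $\sigma^{-1}\sqrt{2I_T/\lambda_T}\le1/(2\sigma)$. For this vector, $Q_T(u)=\sqrt{2I_T}\,\Gamma/\sigma-I_T$, so $\Gamma\le\sigma\sqrt{2I_T}$. \qed

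\subsection{Proofs of Lemma~\ref{lem:geom} and Proposition~\ref{prop:laplace}}\label{app:det}

\begin{proof}[Proof of Lemma~\ref{lem:geom}]
Note that $\nabla D(\theta^\circ)=0$. For $h\in\R^p$ write $z=\|h\|_V$, $n=\sqrt\lambda\|h\|\le z$ and $c(h)=\nabla^3D(\theta^\circ)[h,h,h]/6$. The definition of $R$ gives $K\|h\|^q\le R^{2-q}n^q$. We claim that
\begin{equation}\label{eq:cubic}
|c(h)|\le zn^2/R .
\end{equation}
This is immediate for $q=3$. For $q=4$, let $u$ be a unit vector and $a=u^\top Vu$. Since $D(\theta^\circ\pm tu)\ge D(\theta^\circ)$ for $0<t\le r$, Taylor's formula yields
\[
|c(u)|\le\frac a{2t}+\frac{Kt}{24}.
\]
If $a\le K$, take $t=r\sqrt{a/K}$ to obtain $|c(u)|\le\sqrt{Ka}/r$. If $a>K$, the same bound follows from $|c(u)|\le K/6$. By homogeneity, $|c(h)|\le zn^2\sqrt K/(r\lambda)$. This proves \eqref{eq:cubic}, and the first assertion follows because $n\le z$.

Now let $h=\theta-\theta^\circ$ with $\theta\in\Theta$, and put $d=D(\theta)-D(\theta^\circ)\ge n^2/2$. Taylor's formula with a remainder of order $q$ gives, for both values of $q$,
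\[
d\ge\frac{z^2}2-\frac{zn^2}R-\frac{n^4}{R^2}\ge\frac{z^2}4-\frac{2n^4}{R^2}\ge\frac{z^2}4-\frac{8d^2}{R^2}.
\]
Thus $z^2\le4d+32d^2/R^2$, so either $z^2\le8d$ or $z\le8d/R$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:laplace}]
Use the coordinates $z=V^{1/2}(\theta-\theta^\circ)$, and put $f(z)=F(\theta)-F(\theta^\circ)$. The domain of $f$ contains $B_R(0)$, and $\|\nabla f(0)\|=\Gamma$.

\emph{Step 1: local bounds.} On $B_R(0)$ we have
\begin{equation}\label{eq:third}
\|\nabla^3f\|\le8/R .
\end{equation}
For $q=3$, this follows from $K\lambda^{-3/2}\le1/R$. For $q=4$, we use Banach's theorem that a symmetric multilinear form on Euclidean space attains its norm on the diagonal. By Lemma~\ref{lem:geom}, $D$ then contributes at most $6/R$ to $\|\nabla^3f(0)\|$. By \eqref{eq:small}, $M$ contributes at most $\lambda^{-1/2}/4\le1/R$. Finally, $\|\nabla^4f\|\le K\lambda^{-2}\le R^{-2}$, which gives \eqref{eq:third}.

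By \eqref{eq:small} we also have $\|\nabla^2f(0)-I\|\le1/4$. Therefore
\begin{equation}\label{eq:convex}
\tfrac12I\preceq\nabla^2f\preceq\tfrac32I\quad\text{on }B:=B_{R/32}(0).
\end{equation}

\emph{Step 2: global bounds.} Throughout $\Theta$,
\[
|M(\theta)-M(\theta^\circ)-\nabla M(\theta^\circ)^\top(\theta-\theta^\circ)|\le\tfrac\lambda8\|\theta-\theta^\circ\|^2\le\tfrac14\{D(\theta)-D(\theta^\circ)\}.
\]
Lemma~\ref{lem:geom} and $\Gamma\le R/1024$ give, for $z$ in the domain but outside $B$,
\begin{equation}\label{eq:tail}
f(z)\ge\tfrac3{32}\|z\|\min\{\|z\|,R\}-\Gamma\|z\|\ge R\|z\|/512 .
\end{equation}
Since $f(0)=0$, every minimizer lies in $B$. By \eqref{eq:convex} there is exactly one, $\hat z$. On $B$ we have $f(z)\ge\|z\|^2/4-\Gamma\|z\|$, so $\|\hat z\|\le4\Gamma\le R/256$. In particular $\nabla f(\hat z)=0$. This proves the claims about $\hat\theta$ and $\hat H$.

\emph{Step 3: integration.} Put $\phi(h)=f(\hat z+h)-f(\hat z)$, $\phi_0(h)=h^\top\nabla^2f(\hat z)h/2$ and $B'=B-\hat z$. The set $B'$ contains $B_{R/64}(0)$. By \eqref{eq:third} and \eqref{eq:convex}, on $B'$,
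\[
\tfrac14\|h\|^2\le\phi(h),\,\phi_0(h)\le\tfrac34\|h\|^2,\qquad|\phi(h)-\phi_0(h)|\le2\|h\|^3/R .
\]
Outside $B'$ we have $\|h\|\le2\|\hat z+h\|$, so \eqref{eq:tail} gives $\phi(h)\ge R\|h\|/1024\ge\|h\|$.

Let $w(h)=\pi_0(\hat\theta+V^{-1/2}h)/\pi_0(\hat\theta)$. By \ref{A1}, $1/C\le w\le C$ on the domain. Convexity of $\Theta$ gives $\omega(ts)\le(1+t)\omega(s)$, and hence $|w(h)-1|\le C(1+\|h\|)\omega(\lambda^{-1/2})$. Let $a=we^{-\phi}$, extended by zero outside the domain, and let $b=e^{-\phi_0}$. Then
\begin{align*}
\int|a-b|&\le C\int_{B'}\Big\{(1+\|h\|)\omega(\lambda^{-1/2})+\frac{\|h\|^3}R\Big\}e^{-\|h\|^2/4}dh\\
&\qquad+C\int_{\|h\|\ge R/64}\big(e^{-\|h\|}+e^{-\|h\|^2/4}\big)dh\ \le\ C'\epsilon .
\end{align*}
Also $\int b\ge(4\pi/3)^{p/2}$. Both $|\int a/\int b-1|$ and the total variation distance between the normalized versions of $a$ and $b$ are at most $\int|a-b|/\int b$. Changing variables back to $\theta$ proves the two approximation bounds.

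The same estimates give $\int\|h\|a(h)dh\le C$ and $\int a\ge\int_{B_1(0)}a\ge1/C$. Together with $\|\hat z\|\le4\Gamma$, this proves the moment bound.
\end{proof}

\subsection{Proofs of Theorem~\ref{th:bvm} and Corollary~\ref{cor:as}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{th:bvm}]
Work on the event of Lemma~\ref{lem:unif} and, in case (a), that of Lemma~\ref{lem:self}, each at level $\delta/2$. Note that $L_{\delta/2}\le2L_\delta$. Fix a time $T$ satisfying the hypotheses. Then \eqref{eq:det} holds with $D=\PSb_T$, $F=\PS_T$, $\theta^\circ=\theta_T^*$, $\lambda=\lambda_T$ and $K=K_T$, and we have $R=r\rho_T$. It remains to verify \eqref{eq:small}.

For both values of $q$, the definition of $\rho_T$ gives
\[
\lambda_T\ge\rho_T^2,\qquad\lambda_T^2\ge K_T\rho_T^2 .
\]
These imply $\lambda_T^2\ge CK_TL_\delta(K_T)$: use the second inequality in case (a), and the first together with $N_T\ge K_T$ in case (b). For large $C$, Lemma~\ref{lem:unif} then yields the first part of \eqref{eq:small}.

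Next, $\Gamma^2\le C_2J_T$ for a constant $C_2$ that does not depend on $C$. In case (a), this follows from Lemma~\ref{lem:self}, because $I_T$ is at most a constant multiple of $J_T$ and $\lambda_T\ge CJ_T\ge8I_T$ for large $C$. In case (b), it follows from $\Gamma^2\le\sup_\Theta\|\nabla M_T\|^2/\lambda_T$ and Lemma~\ref{lem:unif}. Since $R\ge r\sqrt{CJ_T}$ and $J_T\ge1$, the second part of \eqref{eq:small} holds for large $C$. Proposition~\ref{prop:laplace} gives all the conclusions.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:as}]
Apply Theorem~\ref{th:bvm} with $r=1/j$ and $\delta=2^{-j}$ for $j\ge1$. Almost surely, its conclusion holds for all large $j$. By \ref{A4}, on almost every path we can fix such a $j$ with $B_{1/j}(\theta_T^*)\subset\Theta$ for all large $T$. In the rest of the proof, constants may depend on the path.

We have $K_T=O(T)$ and $\lambda_T\le\|V_T\|=O(T)$. Hence $\rho_T^{-1}$ is $O(\sqrt T/\lambda_T)$ for $q=4$ and $O(T/\lambda_T^{3/2})$ for $q=3$. Moreover, $J_T=O(\log T)$ in case (a) and $J_T=O(1+T\log\log T/\lambda_T)$ in case (b). For each of the four thresholds, $\lambda_T/\tau_T\to\infty$ therefore implies $J_T/\rho_T^2\to0$. The theorem applies eventually, with $\epsilon_T\to0$ and $J_T/\lambda_T\to0$. For a Lipschitz prior, $\omega(\lambda_T^{-1/2})=O(\rho_T^{-1})$.
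\end{proof}

\subsection{Proof of Lemma~\ref{lem:energy}}\label{app:energy}

The function $\psi_\varsigma(v)=\E\|v+\varsigma W\|$ is a Gaussian convolution of a Lipschitz function, so its derivatives of each positive order are bounded. With $Z'$ an independent copy of $Z$,
\[
\ell(\theta;x,y)=2\E\psi_\varsigma\big(s+f_\theta(x,Z)-y\big)-\E\psi_{\sqrt2\varsigma}\big(f_\theta(x,Z)-f_\theta(x,Z')\big).
\]
By the chain rule, the fourth moment assumption and dominated convergence, $\ell$ is $C^4$. Its derivatives of orders $1$ to $4$ are bounded by a constant $b$, uniformly in $(\theta,x,y)$. This proves the first assertions.

Now let $P_0=P_{\theta^*}$. By \citet{Schoenberg}, there is a map $\Phi$ from $\R^d$ into a Hilbert space with $\|\Phi(y)-\Phi(y')\|^2=\|y-y'\|$. Fix $x$, and let $\Phi_\theta$ be the mean of $\Phi$ under $P_\theta(\cdot\mid x)$. Expanding squares gives $\ell(\theta;x,y)=2\|\Phi_\theta-\Phi(y)\|^2$. Thus, for independent $Y,Y'\sim P_0(\cdot\mid x)$,
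\begin{align*}
\bar\ell(\theta;x)-\bar\ell(\theta^*;x)&=2\|\Phi_\theta-\Phi_{\theta^*}\|^2,\\
\Var\{\ell(\theta;x,Y)-\ell(\theta^*;x,Y)\}&=16\Var\langle\Phi_\theta-\Phi_{\theta^*},\Phi(Y)\rangle\le8\|\Phi_\theta-\Phi_{\theta^*}\|^2\,\E\|Y-Y'\|.
\end{align*}
The moment assumption gives $b':=\sup_x\E\|Y-Y'\|<\infty$. Take $\theta=\theta^*+tu$, divide by $t^2$ and let $t\to0$. This yields
\[
\Var\{u^\top\nabla\ell(\theta^*;x,Y)\}\le2b'\,u^\top\nabla^2\bar\ell(\theta^*;x)u .
\]
The gradient is centered and bounded by $b$. Since $e^z\le1+z+z^2$ on $[-1,1]$, \ref{A3} holds with $\sigma=\max\{b,2\sqrt{b'}\}$. Then $\theta_T^*=\theta^*$, and \ref{A4} follows. \qed

\section{Proof of Theorem~\ref{th:sharp}}\label{app:sharp}

Take the state space $\{0,1\}$ with known rewards, and encode the next state $y$ by the sign $e=2y-1$. Transitions will depend only on the action. If the model gives $e$ the mean $m_\theta(a)$, a direct calculation shows that the energy score is
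\begin{equation}\label{eq:brier}
\ell=\tfrac12\{m_\theta(a)-e\}^2 .
\end{equation}
Up to an additive constant, this is also the log score of the model $e\sim\mathcal N(m_\theta(a),1)$. The proofs of (a) and (c) cover both cases. In the Gaussian case, $\kappa_t+\beta_t\le C(1+|e_t|)$, so \ref{A4} follows from the strong law. Below, $\doteq$ denotes equality up to a term free of $\theta$.

\begin{lemma}\label{lem:well}
If, under $\nu$, a nonconstant affine function of $\theta$ has density proportional to $\exp\{-\Lambda(t^2-1)^2\}$, then $\Delta(\nu)\ge\frac12-o(1)$ as $\Lambda\to\infty$, where the error depends only on $\Lambda$.
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1)$. Each of the two intervals $\pm[1-\eta,1+\eta]$ has mass tending to $1/2$. A Gaussian density with nonpositive mean decreases on $[0,\infty)$, so it gives the positive interval mass at most $2\eta$. The case of a positive mean is symmetric. Let $\Lambda\to\infty$ and then $\eta\to0$.
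\end{proof}

\subsection{The well-specified threshold}

Let $\alpha=15c$, $r_0=1/(4\alpha)$ and $\theta=(u,v)\in\Theta=[-r_0,r_0]^2$. For actions $a\in[-1,1]^3$, set
\[
m_\theta(a)=a_1u+a_2v+\alpha a_3u^2\in(-1,1).
\]
The truth is $\theta^*=0$. Whatever the policy, the observations are then i.i.d.\ with mean $0$ and variance $1$. Assumption \ref{A3} holds with $\sigma=1$, and $\PSb_T(\theta)-\PSb_T(0)=\frac12\sum_{t\le T}m_\theta(a^{(t)})^2$, where $a^{(t)}$ is the action at time $t$.

\emph{Step 1: displacing the estimate.} We first describe one block of play, indexed by a large integer $n$. Put
\[
k=\lceil4c\sqrt{n\log n}\rceil,\qquad h=\sum_{i=k+1}^n\frac1i\sim\frac12\log n,\qquad\gamma=\sqrt{k/h}.
\]
In phase one, alternate between the actions $(1,0,0)$ and $(0,1,0)$, playing each $k$ times. Let $E$ be the sum of the observations from the first action. Let $e_1,\dots,e_k$ be the observations from the second, and put $x_1=\dots=x_k=0$. Write $\bar x_i$ and $\bar e_i$ for running means, and set $\sgn0=1$. In phase two, for $i=k,\dots,n-1$, play $(x_{i+1},1,0)$ with
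\[
x_{i+1}=\bar x_i-\gamma\sgn(\bar e_i)/\sqrt i,
\]
and call the observation $e_{i+1}$. We have $|\bar x_{i+1}-\bar x_i|\le\gamma i^{-3/2}$ and $\sum_{i\ge k}i^{-3/2}\le3/\sqrt k$. Hence $|x_i|\le4/\sqrt h$, and the actions are admissible for large $n$.

The usual updating formulas for centered sums of squares and products give
\begin{align*}
\sum_{i=1}^n(x_i-\bar x_n)^2&=\sum_{i=k}^{n-1}\frac i{i+1}(x_{i+1}-\bar x_i)^2=\gamma^2h=k,\\
Q:=\sum_{i=1}^n(x_i-\bar x_n)e_i&=\sum_{i=k}^{n-1}\frac i{i+1}(x_{i+1}-\bar x_i)(e_{i+1}-\bar e_i)=\gamma(U-U'),
\end{align*}
where
\[
U=\sum_{i=k}^{n-1}\frac{\sqrt i}{i+1}|\bar e_i|,\qquad U'=\sum_{i=k}^{n-1}\frac{\sqrt i}{i+1}\sgn(\bar e_i)e_{i+1}.
\]
The martingale sum $U'$ has variance at most $h$. Since $\sqrt i\,\E|\bar e_i|\to\sqrt{2/\pi}$, we have $\E U\sim\sqrt{2/\pi}\,h$. Replacing $e_j$ by $e_j'$ changes $U$ by at most $3|e_j-e_j'|/\sqrt{\max(j,k)}$, so the Efron--Stein inequality gives $\Var U\le9(1+h)$. Consequently $Q/\sqrt{kh}\to\sqrt{2/\pi}$ in probability. As $E=O_P(\sqrt k)$, the quantity $u_0=(E+Q)/(2k)$ satisfies
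\begin{equation}\label{eq:u0}
u_0^2=\{1+o_P(1)\}\frac h{2\pi k}=\Big\{\frac1{16\pi c}+o_P(1)\Big\}\sqrt{\frac{\log n}n}.
\end{equation}
Completing squares shows that the score of the first two phases is
\[
\doteq k(u-u_0)^2+\tfrac n2(v+\bar x_nu-\bar e_n)^2 .
\]

\emph{Step 2: splitting the posterior.} In phase three, play $(-2\alpha u_0,0,1)$ a total of $n$ times. If this action is inadmissible, which has probability $o(1)$, play $0$ instead. Let $\bar e'=O_P(n^{-1/2})$ be the mean of these observations, and put $w=u-u_0$. In the admissible case $m_\theta=\alpha(w^2-u_0^2)$, so the score of the whole block is
\begin{equation}\label{eq:block}
\doteq\frac{n\alpha^2}2(w^2-b)^2+\frac n2(v+\bar x_nu-\bar e_n)^2,\qquad b=u_0^2+\frac{\bar e'}\alpha-\frac k{n\alpha^2}.
\end{equation}
By \eqref{eq:u0},
\[
b\sqrt{\frac n{\log n}}\longrightarrow\frac1c\Big(\frac1{16\pi}-\frac4{225}\Big)>0\quad\text{in probability}.
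\]
Let $\nu_n$ be the law on $\R^2$ whose negative log density is \eqref{eq:block}. When $b>0$, the variable $w/\sqrt b$ has the density in Lemma~\ref{lem:well}, with $\Lambda=n\alpha^2b^2/2\to\infty$ in probability. Hence $\Delta(\nu_n)\ge\frac12-o_P(1)$.

Moreover, $v+\bar x_nu-\bar e_n\sim\mathcal N(0,1/n)$ under $\nu_n$, and $u_0,b,\bar e_n\to0$ in probability. Thus $\nu_n$ concentrates at the origin. Reweighting it by any fixed bounded density that is continuous and positive at the origin changes it by $o_P(1)$ in total variation. So, starting from any such prior, the posterior after the block has $\Delta\ge\frac12-o_P(1)$.

\emph{Step 3: a single policy.} Concatenate blocks with indices $n_j$, and let $T_j$ be the end of block $j$, with $T_0=0$. Given the past, $\pi_{T_{j-1}}$ is a prior of the kind just described. By bounded convergence, we can choose a deterministic $n_j\ge\max(8,T_{j-1})$ so large that the corresponding $k_j$ is less than $n_j$, phase two is admissible, and
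\[
\mathbb P\{\Delta(\pi_{T_j})<\tfrac12-\tfrac1j\}\le2^{-j}.
\]
The Borel--Cantelli lemma gives $\liminf_j\Delta(\pi_{T_j})\ge\frac12$ almost surely.

It remains to bound the excitation. Each completed pair of phase-one actions contributes $\|\theta\|^2/2$ to $\PSb_T(\theta)-\PSb_T(0)$, and all other contributions are nonnegative. Thus $\lambda_T$ is at least the number of such pairs. Block $j$ has length $k_j+2n_j$, so $T_j\le4n_j$. Consider a time $T$ between the end of phase one in block $j$ and the end of phase one in block $j+1$. If $T\le8n_j$, then $\lambda_T\ge k_j\ge c\sqrt{T\log T}$. Otherwise, $\lambda_T\ge k_j+\lfloor(T-T_j)/2\rfloor\ge T/4$, which exceeds $c\sqrt{T\log T}$ for large $T$. This proves (a). \qed

\subsection{The misspecified threshold}

Let $\alpha=12c^{3/2}$, $r_0=1/(4\alpha)$ and $\theta=u\in\Theta=[-r_0,r_0]$. There is one \emph{linear} action, with model mean $u$ and true mean $0$. For each $a\in\Theta$ there is a \emph{curved} action, with model mean $\alpha(u-a)^2$ and true mean $1/(2\alpha)$. The conditionally expected scores of these actions are
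\begin{equation}\label{eq:exp}
\doteq\tfrac12u^2\qquad\text{and}\qquad\doteq\tfrac12\{\alpha^2(u-a)^4-(u-a)^2\}.
\end{equation}
On $\Theta$, these are $1$-Lipschitz and the observed scores \eqref{eq:brier} are $2$-Lipschitz.

Block $j$ starts after time $T_{j-1}$, with $T_0=0$. The agent plays the linear action until the number of plays $n$ and their mean observation $u_0$ first satisfy
\begin{equation}\label{eq:stop}
n\ge(2+T_{j-1})^8,\qquad\sqrt{\log\log n/n}\le|u_0|\le r_0/j .
\end{equation}
This happens almost surely, by the law of the iterated logarithm. The agent then plays the curved action $a=u_0$ a total of $n$ times, which ends the block. Put $w=u-u_0$. By \eqref{eq:exp}, a completed block contributes $\doteq n(u_0w+\alpha^2w^4/2)$ to $\PSb$, which is a convex function.

\emph{Step 1: excitation.} Consider a time $T$ between the end of the linear phase of block $j$ and the end of the linear phase of block $j+1$. Let $n$ and $u_0$ refer to block $j$. Since $T_{j-1}$, there have been $i\ge n$ linear plays and $l\le n$ curved plays. Hence
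\[
\PSb_T(u)\doteq G(u)+iu_0w+\tfrac12(i-l)w^2+\tfrac12l\alpha^2w^4,
\]
where $G$ is convex and, by \eqref{eq:stop}, $|G'|\le T_{j-1}\le\sqrt n/2\le n|u_0|/2$.

For large $j$, at $|w|=|u_0|^{1/3}$ we have
\[
|(i-l)w+2l\alpha^2w^3|\ge2i\alpha^2|u_0|>|G'+iu_0|.
\]
The minimizer $w_*=\theta_T^*-u_0$ therefore satisfies $|w_*|\le|u_0|^{1/3}$. So $\theta_T^*\to0$, and \ref{A4} holds because all derivatives are bounded.

Put $H=i-l+2l\alpha^2w_*^2$. The first-order condition gives $H|w_*|=|G'(\theta_T^*)+iu_0|\ge n|u_0|/2$. Convexity of $G$ and the identity
\[
w^4-w_*^4-4w_*^3(w-w_*)=(w-w_*)^2\{(w+w_*)^2+2w_*^2\}
\]
give $\lambda_T\ge H$. If $l\le i/2$, then $H\ge i/2\ge T/6$. Otherwise $l>n/2$ and $T\le4n$, so for large $j$,
\[
H^3\ge2l\alpha^2(Hw_*)^2\ge\tfrac14\alpha^2n^2\log\log n\ge\tfrac1{128}\alpha^2T^2\log\log T .
\]
In both cases, $\lambda_T\ge c(T^2\log\log T)^{1/3}$ for large $T$.

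\emph{Step 2: the posterior.} Write the mean observation in the curved phase of block $j$ as $1/(2\alpha)+\zeta_j/\sqrt n$, and put $t=\alpha^{1/2}n^{1/4}w$. The observed score of the block is
\[
\doteq\frac n2w^2+\frac n2\Big(\alpha w^2-\frac1{2\alpha}-\frac{\zeta_j}{\sqrt n}\Big)^2\doteq\frac12(t^2-\zeta_j)^2 .
\]
As a function of $t$, the score of all earlier blocks has Lipschitz constant at most $2T_{j-1}n^{-1/4}\to0$, and the range of $t$ exhausts $\R$. Fix an integer $B\ge1$. By dominated convergence, uniformly over $\zeta_j\in[B,B+1]$, the posterior of $t$ at time $T_j$ is within $o(1)$ in total variation of the density proportional to $\exp\{-(t^2-\zeta_j)^2/2\}$. Lemma~\ref{lem:well} applies to this density, through $t/\sqrt{\zeta_j}$, with $\Lambda\ge B^2/2$.

By the central limit theorem, the conditional probability of $\zeta_j\in[B,B+1]$, given the history before the curved phase, tends to a positive constant. By L\'evy's conditional Borel--Cantelli lemma, this event occurs infinitely often almost surely. Letting $B\to\infty$ proves (b). \qed

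\subsection{The rate}

Use the model of (a). At time $T$, play $(1,0,0)$ if $k_T>k_{T-1}$, and $(0,1,1/\alpha)$ otherwise. For large $T$, put $k=k_T$ and $n=T-k\ge k$. Then
\[
2\{\PSb_T(\theta)-\PSb_T(0)\}=ku^2+n(v+u^2)^2\ge\tfrac k2(u^2+v^2),
\]
because $v^2\le2(v+u^2)^2+2u^4$ and $2u^2\le1$. Also $\lambda_{\min}(V_T)=k$. Hence $k/2\le\lambda_T\le k$.

Let $\bar e$ and $\bar e'$ be the mean observations from the two actions. The posterior is the law of
\[
u=\bar e+Z_1/\sqrt k,\qquad v=\bar e'-u^2+Z_2/\sqrt n,
\]
conditioned on $\Theta$, where $Z_1,Z_2$ are independent standard normal variables. Since $\bar e,\bar e'\to0$ almost surely, the conditioning eventually changes the law by at most $Ce^{-k/C}=o(\sqrt T/k)$ in total variation. An invertible affine map takes the unconditioned law to that of $(Z_1,Z_2-\eta Z_1^2)$, where $\eta=\sqrt n/k\le1$. The characteristic function of this pair is
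\[
\varphi(s,t)=(1+2\mathrm i\eta t)^{-1/2}\exp\Big\{-\frac{s^2}{2(1+2\mathrm i\eta t)}-\frac{t^2}2\Big\}.
\]
Consider $\Psi=\varphi(1,1)\varphi(-1,1)\overline{\varphi(0,1)}^{\,2}$. The corresponding product is real for every Gaussian law, since the phase of a Gaussian characteristic function is linear. Here, however,
\[
\operatorname{Im}\Psi=\frac{e^{-2}}{1+4\eta^2}\exp\Big(-\frac1{1+4\eta^2}\Big)\sin\Big(\frac{2\eta}{1+4\eta^2}\Big)\ge c_2\eta
\]
for an absolute constant $c_2>0$. For two laws at total variation distance $\epsilon$, characteristic functions differ by at most $2\epsilon$, so the products differ by at most $8\epsilon$. Therefore $\Delta(\pi_T)\ge c_2\eta/8-o(\sqrt T/k)$. Since $n\ge T/2$ and $k\le2\lambda_T$, this proves (c). \qed

\section{Proof of Corollary~\ref{cor:ets}}\label{app:ets}

Let $d_i(\theta)$ be the sum of $\bar\ell_t(\theta)-\bar\ell_t(\theta^*)$ over the $i$th exploration episode. These functions are i.i.d., and they vanish at $\theta^*$ together with their gradients. By \ref{A5} and the uniform strong law for continuous functions on a compact set, $m^{-1}\sum_{i\le m}\nabla^2d_i\to\E\nabla^2d_1$ uniformly on $\Theta$, almost surely. Taylor's formula then gives
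\[
\frac1m\sum_{i\le m}d_i(\theta)\ge\{c_1-o(1)\}\|\theta-\theta^*\|^2\quad\text{uniformly on }\Theta .
\]
By \ref{A3}, all other steps contribute nonnegative terms to $\PSb_T(\theta)-\PSb_T(\theta^*)$. Thus $\lambda_T\ge c_1m_T$ eventually, and Corollary~\ref{cor:as} gives the first claim.

Let $L$ be the Lipschitz constant of $v$. For every $\mu$, the averaged value differs from $v(\mu,\theta^*)$ by at most $(L/n)\sum_i\|\theta_i-\theta^*\|$. The regret of $\hat\mu_T$ is therefore at most $\eta+(2L/n)\sum_i\|\theta_i-\theta^*\|$. By \eqref{eq:conc} and the proof of Corollary~\ref{cor:as}, almost surely
\[
\int\|\theta-\theta^*\|\,\pi_T(\theta)\,d\theta=O\big(\sqrt{\log T/\lambda_T}\big).
\]
Averaging over the draws completes the proof. \qed

\end{document}
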